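\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\allowdisplaybreaks

\begin{document}

\title{Local Optimality of the Trace Test for Two Large Covariance Matrices under Mild Non-normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent \citet{Koo} test the equality of two large covariance matrices by the trace of the Beta-matrix and leave open whether a more powerful test exists. We study this question for all affine invariant tests. The $n=n_1+n_2$ observations are linear images of independent components with a common symmetric density $f$, and $p/n$ has a limit in $(0,1)$. Let $\varphi$ be the normal density and $\varepsilon=\|(\log f/\varphi)''\|_\infty\le1/2$. If $n\varepsilon^2/p$ is below an absolute constant, the trace test is asymptotically most powerful invariant against one-sided alternatives at relative Frobenius distance $O(n^{-1/2})$, even among tests that know $f$. The order of this threshold is exact for densities whose $\log(f/\varphi)$ has second and third derivatives at most a constant times the square root of the Kullback--Leibler divergence. For these, when $n\varepsilon^2/p$ is large, another invariant test recovers almost all the information that the trace misses. The main step shows that, below the threshold, the Gram matrix of an independent component sample is contiguous to that of an elliptical sample.
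\end{abstract}

\section{Introduction}

We return to the comparison of two covariance matrices whose dimension $p$ is proportional to the sample sizes. Let $\z_j^{(l)}$, $j=1,\ldots,n_l$, be observations with mean zero and covariance matrix $\Sigma_l$, $l=1,2$. We test
\[
\mathcal{H}_0:\Sigma_1=\Sigma_2\quad\mbox{versus}\quad\mathcal{H}_1:\Sigma_1\neq\Sigma_2 .
\]
\citet{Koo} propose the standardized trace $\K$ of the Beta-matrix; see also \citet{Zhang20}. In simulations with normal and non-normal data it beats the modified likelihood ratio tests of \citet{Zhang19}. They leave open whether it can itself be beaten.

For normal data, \citet{Giri} shows that the trace is locally best invariant, and \citet{JO} find high-dimensional power envelopes against a spike. Both use the Wishart likelihood. For non-normal data, central limit theorems such as those of \citet{Zheng} and \citet{Bai} describe particular statistics, but do not bound what other tests can achieve. One would expect better tests to exist. The eigenvalues no longer carry all the invariant information, and non-normality can be exploited both in fixed dimension \citep{HP} and in spiked models with known coordinates \citep{PWBM}.

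We show that the answer depends on $n/p$. For symmetric, nearly normal components, no invariant test has more local asymptotic power than $\K$ as long as $n/p$ is below a threshold. Under a regularity condition, a better test exists above a threshold of the same order. Section 2 states the results. Section 3 compares the power formula with published simulations. Section 4 discusses what remains open, and the Appendix contains the proofs.

\section{The power envelope of invariant tests}

Put $n=n_1+n_2$, $c_l=n_l/n$ and $y=p/n$. Let $\varphi$, $\Phi$ and $z_\alpha$ be the standard normal density, distribution function and upper $\alpha$ quantile. We assume the following.
\begin{itemize}
\item[(i)] (distribution) $\z_j^{(l)}=\Sigma_l^{1/2}\x_j^{(l)}$. All entries of the $\x_j^{(l)}$ are independent with a fixed even density $f=\varphi e^{u}$ of variance one, where $u\in C^2$ and $\varepsilon:=\|u''\|_\infty\le1/2$.
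\item[(ii)] (dimension) $n\to\infty$, and $c_1$ and $y$ have limits in $(0,1)$.
\item[(iii)] (local alternatives) $\|\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}-I\|_F=O(n^{-1/2})$.
\end{itemize}
The positive definite matrix $\Sigma_2$ is arbitrary, and $p$ may exceed both $n_1$ and $n_2$. The local parameter is
\[
t=y^{-1}\log\det(\Sigma_1\Sigma_2^{-1}),
\]
which is bounded under (iii). The alternatives $\Sigma_1=(1+a/n_1)\Sigma_2$ of \citet{Koo} satisfy (iii), with $t=n\log(1+a/n_1)$.

Let $Z$ be the $p\times n$ matrix of observations, the first sample first, and let $X$ be the corresponding matrix of the $\x_j^{(l)}$. A test is \emph{invariant} if it is unchanged by $Z\mapsto AZ$ for all nonsingular $A$. Equivalently, it is a function of the projection
\[
P=Z^\top(ZZ^\top)^{-1}Z .
\]
It may use all of $P$, may be randomized, and may depend on $f$. The Beta-matrix is $\mathbf B=Z_1Z_1^\top(ZZ^\top)^{-1}$, where $Z_1$ is the first sample, and $\tr\,\mathbf B=\sum_{j\le n_1}P_{jj}$. With $x\sim f$ and $\Delta=\E x^4-3$, the statistic of \citet{Koo} simplifies to
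\[
\K=\frac{\tr\,\mathbf B-c_1p}{\sigma_n},\qquad \sigma_n^2=c_1c_2\,y(1-y)\{2+\Delta(1-y)\}.
\]
Let $\psi(x)=-xf'(x)/f(x)-1$, and define
\[
J=\frac{c_1c_2\,y(1-y)}{2+\Delta(1-y)},\qquad J_f=\frac{c_1c_2\,y}{4}\,\E\psi(x)^2,\qquad D=\int f\log\frac f\varphi .
\]
For proportional covariance matrices, $J_f$ is the information on $t$ available to an oracle who knows $\Sigma_2$ up to a scalar. In contrast, $J$ involves $f$ only through its fourth moment. Let $\Lambda$ be the likelihood ratio of $P$ under the alternative against $\mathcal H_0$.

\begin{thm}\label{thm:1}
There is an absolute constant $c_0>0$ with the following property. Assume (i)--(iii) and $n\varepsilon^2\le c_0p$. Then, under $\mathcal H_0$,
\begin{equation}\label{eq:lan}
\K\overset{d}{\longrightarrow}N(0,1)\quad\mbox{and}\quad\log\Lambda=t\sqrt J\,\K-\tfrac12t^2J+o_P(1).
\end{equation}
Hence, for $t\ge0$, every invariant test of asymptotic level $\alpha$ has power at most $\Phi(t\sqrt J-z_\alpha)+o(1)$, and the test $\{\K>z_\alpha\}$ attains this bound.
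\end{thm}

By the standard theory of local asymptotic normality, (\ref{eq:lan}) also makes $\{|\K|>z_{\alpha/2}\}$ best among asymptotically unbiased invariant tests. Its power is
\begin{equation}\label{eq:two}
\Phi(t\sqrt J-z_{\alpha/2})+\Phi(-t\sqrt J-z_{\alpha/2})+o(1).
\end{equation}
A restriction on $n/p$ is necessary, as the next result shows.

\begin{thm}\label{thm:2}
There is an absolute constant $C_0$ with the following property. Assume (i)--(iii), $f\ne\varphi$, and
\begin{equation}\label{eq:reg}
\|u''\|_\infty+\|u'''\|_\infty\le\kappa\sqrt D .
\end{equation}
Let $0<\eta<1$ and $nD\ge C_0\kappa^{12}\eta^{-2}p$. Then $J_f-J$ is bounded below by a positive constant, and there is an invariant test of asymptotic level $\alpha$ whose power for $t\ge0$ is at least
\[
\Phi\Big(t\sqrt{J_f-\eta(J_f-J)}-z_\alpha\Big)-o(1).
\]
\end{thm}

Every non-normal $f$ in (i) with bounded $u'''$ satisfies (\ref{eq:reg}) for some $\kappa$, and then $2D\le\varepsilon^2\le\kappa^2D$. A single $\kappa$ serves, for example, for the standardized densities proportional to $\varphi(x)e^{\gamma\cos x}$ with $|\gamma|$ small. For fixed $\kappa$, the two theorems locate the transition at
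\[
nD\asymp p .
\]
Below it, invariant tests recover none of the gap $J_f-J$. Far enough above it, they recover almost all of it.

The reason for Theorem \ref{thm:1} is that the axes of the independent components stay hidden. Let $\PP$ be the law of $W=OX=(\w_1,\ldots,\w_n)$, where $O$ is an independent Haar element of $SO(p)$. Let $\QQ$ be the law obtained when each column receives its own independent rotation. Under $\QQ$ the sample is elliptical, with the same distribution of lengths. Put
\[
L=d\PP/d\QQ,\qquad \mathcal R=\big\{\max_j\big||\w_j|^2-p\big|\le p^{0.6}\big\}.
\]

\begin{thm}\label{thm:3}
Assume (i), (ii) and $n\varepsilon^2\le c_0p$. Then
\[
\E_{\QQ}\big[(L^2+\|\nabla L\|_F^2)\,1_{\mathcal R}\big]=O(1).
\]
In particular $\PP$ is contiguous to $\QQ$, and the law of $X^\top X$ is contiguous to that of the elliptical Gram matrix.
\end{thm}

\begin{proof}
See the Appendix for all three theorems.
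\end{proof}

Three earlier lines of work are close to Theorem \ref{thm:3}. \citet{BG18} approximate the off-diagonal part of a non-normal Gram matrix in total variation when $p\gg n^3$, up to logarithms, whereas here $p<n$. \citet{AY} show that estimating the mixing matrix takes a sample size linear in $p$. A bound on estimation error does not give Theorem \ref{thm:1}, since slight knowledge of the axes could already add power. Finally, \citet{Sem} and \citet{BCKO} predict a similar universal phase in the denoising of matrices of extensive rank.

Our proof is a second moment calculation over $SO(p)$. Spherical harmonics control the overlap of two models at a typical rotation. A bound on the Hessian of the log-overlap then controls the atypical rotations, in the manner of the second order concentration of \citet{BCG}.

\section{Numerical study}

We ran no new simulations. Table \ref{tab} evaluates (\ref{eq:two}) for the four largest designs of \citet{Koo}, next to the powers of $\K$ in their Tables 1 and 2. Each of their entries uses 1000 data sets, and all differences are within two Monte Carlo standard errors. The uniform law does not satisfy (i). Its columns only check the formula, and we make no claim of optimality for it.

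\begin{table}[htb!]
\centering
\begin{tabular}{ccccc}
\hline
 &\multicolumn{2}{c}{normal, $\Delta=0$}&\multicolumn{2}{c}{uniform, $\Delta=-1.2$}\\
$(n_1,n_2,p)$&formula&reported&formula&reported\\ \hline
$(360,320,400)$&0.62&0.601&0.75&0.754\\
$(288,400,360)$&0.82&0.827&0.93&0.922\\
$(400,288,360)$&0.55&0.576&0.69&0.689\\
$(400,400,360)$&0.68&0.694&0.85&0.836\\ \hline
\end{tabular}
\caption{Power at the 5\% level against $\Sigma_1=(1+7/n_1)\Sigma_2$.}\label{tab}
\end{table}

\section{Conclusion}

For symmetric components with $n\varepsilon^2\le c_0p$, the trace of the Beta-matrix carries all the invariant information about the alternatives (iii). Under (\ref{eq:reg}), this fails once $nD/p$ is large.

The results have limits. We determine the order of the threshold, but not its constant. Since $n>p$ and $c_0$ is small, Theorem \ref{thm:1} concerns a fixed neighbourhood of the normal law. We do not treat skewed or uniform components, populations with different $f$, or alternatives at Frobenius distance of order one. The test in Theorem \ref{thm:2} requires a non-convex maximization, and we do not know an efficient algorithm for it.

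\section*{Appendix: Proofs of Theorems \ref{thm:1}--\ref{thm:3}}

Throughout, $C$ and $c$ are positive absolute constants and $p$ is large. Constants in $O(\cdot)$ may depend on $f$ and on the constants in (ii) and (iii). An event is \emph{overwhelming} if its complement has probability $O(n^{-m})$ for every $m$. Under $\mathcal H_0$ we take $Z=X$, by invariance.

Assumption (i) gives $|u'(x)|\le\varepsilon|x|$ and $ce^{-3x^2/4}\le f(x)\le Ce^{-x^2/4}$. So $\mathcal R$ is overwhelming under both $\PP$ and $\QQ$. Write $F=f^{\otimes p}$ and $U(\x)=\sum_iu(x_i)$. Let $\bar F$ be the average of $F$ over rotations, and let $\ell=F/\bar F$.

We use the following known inequalities.

\begin{lem}\label{lem:known}
(a) {\rm\citep{BGL,BG99}} Let a probability measure have density $e^V$ on a complete connected Riemannian manifold, with ${\rm Ric}-\nabla^2V\ge K>0$. Then, for smooth integrable $G$,
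\[
\Var\,G\le K^{-1}\E|\nabla G|^2,\qquad \E e^{G-\E G}\le\E e^{|\nabla G|^2/K}.
\]
A $1$-Lipschitz function exceeds its median by $v$ with probability at most $2e^{-Kv^2/8}$. The Ricci curvature is $(p-2)/R^2$ on the sphere of radius $R$ in $\mathbb R^p$, and $(p-2)/4$ on $SO(p)$ with the Frobenius metric.

(b) {\rm\citep{ABBN}} Let $f$ have mean zero, variance one and spectral gap at least $1/2$, as it does under (i). For a unit vector $o$, put $q=\sum_io_i^4$. The divergence of the law of $o^\top\x$ from $N(0,1)$ is at most $4qD/(1+3q)$, and hence at most $\{1-(1-q)/4\}D$.
\end{lem}

Fix $R$ with $|R^2-p|\le p^{0.6}$, and let $\omega$ be the uniform probability on the sphere of radius $R$. Spherical harmonics of degree $d$ have eigenvalue $\lambda_d=d(d+p-2)$ on the unit sphere, and span a space of dimension $m_d\ge\binom{d+p-2}{d}$. Let $\ell_d$ and $\dot\ell_d$ be the degree $d$ components in $L^2(\omega)$ of $\ell$ and of its radial derivative $\dot\ell$. Note that $\ell_0=1$ and $\dot\ell_0=0$.

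\begin{lem}\label{lem:harm}
If $\varepsilon$ is below an absolute constant, then
\[
\sum_{d\ge1}\Big(1+\frac{\lambda_d}p\Big)^2\,\frac{\|\ell_d\|^4+\|\dot\ell_d\|^4}{m_d}\le\frac C{p^2}.
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:ld}
\|\ell_d\|^2+\|\dot\ell_d\|^2\le C^d(p/d)^{d/4},\qquad1\le d\le p .
\end{equation}
Dilating $f$ dilates $\ell$, and multiplying $f$ by $e^{\gamma x^2}$ leaves $\ell$ unchanged. So we may dilate to get $R^2=p$, and restore unit variance with $|\gamma|\le Cp^{-0.4}$. The new density satisfies (i), and the constants in the proof of (\ref{eq:ld}) are uniform over such densities.

For real $\tau$ and complex $\zeta$, let $M_\tau(\zeta)=\E e^{\zeta x+{\rm i}\tau x^2}$ and $\chi(\tau)=M_\tau(0)$. Then
\begin{equation}\label{eq:cf}
|\chi(\tau)|\le e^{-c\min(\tau^2,1)},\qquad|M_\tau(\zeta)|\le C(1+|\tau|)^{-1/2}e^{C|\zeta|^2}.
\end{equation}
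The first bound holds because the density of $x^2$ is at least $c$ on $[1,2]$. The second is van der Corput's lemma with amplitude $f(x)e^{\zeta x}$.

For a power series $G=\sum_\nu a_\nu\zeta^\nu$ in one or several variables, put $\|G\|_\theta^2=\sum_\nu\nu!\,|a_\nu|^2\theta^{|\nu|}$. This norm is multiplicative over separate variables. Let $Y$ be a homogeneous harmonic polynomial of degree $d\le p$ with $\int Y^2d\omega=1$. Then $\|Y\|_1^2$ is its Gaussian second moment, which equals $\prod_{k<d}(1+2k/p)\le3^d$. By harmonicity, $Y(\partial)$ annihilates multiples of $\sum_i\zeta_i^2$ at the origin. So, for every complex $b$,
\[
\E\big[Y(\x)e^{{\rm i}\tau|\x|^2}\big]=Y(\partial)\prod_{i=1}^p\big\{M_\tau(\zeta_i)e^{-b\zeta_i^2}\big\}\Big|_{\zeta=0}.
\]
By Cauchy--Schwarz, the modulus of this is at most $(3/\theta)^{d/2}\|M_\tau e^{-b\zeta^2}\|_\theta^{\,p}$.

Fix an absolute $\tau_0>0$ with $|\chi|\ge1/2$ on $[-\tau_0,\tau_0]$. On this interval choose $b=M_\tau''(0)/\{2\chi(\tau)\}$. This removes the quadratic term, and the odd terms vanish by symmetry. Outside the interval choose $b=0$. Cauchy's estimates and (\ref{eq:cf}) give, for $\theta$ below an absolute $\theta_0$,
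\[
\|M_\tau e^{-b\zeta^2}\|_\theta^2\le
\begin{cases}
|\chi(\tau)|^2(1+C\theta^4),&|\tau|\le\tau_0,\\
|\chi(\tau)|^2+C\theta^2/(1+|\tau|)\le\min(1-c,\,C/|\tau|),&|\tau|>\tau_0 .
\end{cases}
\]
Let $g$ be the density of $|\x|^2$, and let $g_Y(s)=g(s)\E[Y(\x)\mid|\x|^2=s]$. Fourier inversion yields
\[
\sqrt p\,|g_Y(p)|+p\,|g_Y'(p)|\le C(3/\theta)^{d/2}e^{Cp\theta^4}.
\]
Also $|g'(p)|\le C/p$, and $g(p)\ge c/\sqrt p$ by the local limit theorem, which is uniform in view of (\ref{eq:cf}). On the sphere of radius $\sqrt s$, the coefficient of $\ell$ along the normalized $Y$ is $(p/s)^{d/2}g_Y(s)/g(s)$. The radial derivative is $2\sqrt s\,\partial_s$. Taking $\theta=\theta_0(d/p)^{1/4}$ and the supremum over $Y$ proves (\ref{eq:ld}).

We return to the original $f$. The terms with $d\le3$ vanish, because $\ell$ is invariant under signed permutations and invariant polynomials of degree at most three are radial. For $4\le d\le p$, the $d$th term is at most $C^d(d/p)^{d/2}$ by (\ref{eq:ld}). Thus the terms with $d\le\delta_0p$ sum to at most $Cp^{-2}$, for a small absolute $\delta_0$.

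For $d>\delta_0p$ we have $(1+\lambda_d/p)^2/m_d\le e^{-cp}$. On the sphere, $\ell\le e^{\varepsilon R^2}$ and $|\dot\ell|\le2\varepsilon R\,\ell$. So the remaining terms sum to at most $Cp^2e^{4\varepsilon R^2-cp}$, which is exponentially small if $\varepsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Since $\varepsilon^2\le c_0y\le c_0$, we may assume that Lemma \ref{lem:harm} applies and that $\varepsilon\le1/10$. For $R$ as above, define on $SO(p)$
\[
\rho(O)=\int\ell\,(\ell\circ O)\,d\omega,\qquad\tilde\rho(O)=\int\nabla\ell\cdot\nabla(\ell\circ O)\,d\omega,\qquad h=\log\rho .
\]
In terms of harmonics, $\rho=\sum_d\langle\ell_d,\ell_d\circ O\rangle$ and
\[
\tilde\rho=\sum_{d\ge1}\Big\{\frac{\lambda_d}{R^2}\langle\ell_d,\ell_d\circ O\rangle+\langle\dot\ell_d,\dot\ell_d\circ O\rangle\Big\}.
\]
By Schur orthogonality, terms of different degrees are orthogonal under Haar measure, and $\E\langle\ell_d,\ell_d\circ O\rangle^2=\|\ell_d\|^4/m_d$. The degree $d$ term is an eigenfunction of the Laplacian of $SO(p)$ with eigenvalue $-\lambda_d/2$. So Lemma \ref{lem:harm} gives
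\begin{equation}\label{eq:typ}
\E\rho=1,\qquad\E(\rho-1)^2+\E\tilde\rho^2\le Cp^{-2},\qquad\E|\nabla\rho|^2\le Cp^{-1}.
\end{equation}
The rest of the proof has three parts.

\medskip\noindent\emph{The Hessian part.} Let $A$ be antisymmetric, $U_1=U\circ O^\top$ and $U_2=U$. Rotation invariance of $\omega$ gives
\[
\rho(e^{(r+s)A}O)={\rm const}\cdot\int\exp\{U_1(e^{-rA}\w)+U_2(e^{sA}\w)\}\,d\omega(\w).
\]
Differentiate the logarithm once in $r$ and once in $s$. This gives
\[
\frac{d^2}{ds^2}h(e^{sA}O)\Big|_{s=0}=-\Cov_\mu(\nabla U_1\cdot A\w,\ \nabla U_2\cdot A\w),\qquad d\mu\propto e^{U_1+U_2}d\omega .
\]
The spherical Hessian of $U_k$ is $\nabla^2U_k-R^{-2}(\w\cdot\nabla U_k)I\le2\varepsilon I$. By Lemma \ref{lem:known}(a), $\mu$ has Poincar\'e constant at most $2$. Since $\mu$ is even, $\w$ and $\nabla U_k$ have mean zero. Hence $\E_\mu|A\w|^2\le2\|A\|_F^2$ and $\E_\mu|A\nabla U_k|^2\le2\varepsilon^2\|A\|_F^2$. A second use of the Poincar\'e inequality gives
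\[
\Var_\mu(\nabla U_k\cdot A\w)\le2\E_\mu|\nabla^2U_kA\w-A\nabla U_k|^2\le16\varepsilon^2\|A\|_F^2 .
\]
So the Hessian of $h$ has norm at most $16\varepsilon^2$ at every $O$, and $|\nabla h|$ is $16\varepsilon^2$-Lipschitz.

\medskip\noindent\emph{The moment part.} By (\ref{eq:typ}), the median of $|\nabla h|=|\nabla\rho|/\rho$ is at most $Cp^{-1/2}$. Lemma \ref{lem:known}(a) gives $|\nabla h|\le Cp^{-1/2}+V$, where $V\ge0$ and $\Pr(V>v)\le2e^{-cpv^2/\varepsilon^4}$. Jensen's inequality gives $\E h\le0$. The exponential inequality of Lemma \ref{lem:known}(a), applied to $2nh$, now yields
\begin{equation}\label{eq:mom}
\E\rho^{2n}\le\E\exp\Big(\frac{16n^2}{p-2}|\nabla h|^2\Big)\le e^{C/y^2}\,\E e^{CpV^2/y^2}=O(1),
\end{equation}
uniformly in $R$, provided that $\varepsilon^2\le c_0y$ with $c_0$ small.

\medskip\noindent\emph{The likelihood part.} We have $L(W)=\int\prod_j\ell(O^\top\w_j)\,dO$. Condition on lengths $|\w_j|$ that lie in $\mathcal R$, and let $\rho_j,\tilde\rho_j$ correspond to the radius $|\w_j|$. Under $\QQ$ the directions are independent and uniform. So the conditional means of $L^2$ and $|\nabla_{\w_j}L|^2$ are
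\[
\E\prod_k\rho_k\qquad\mbox{and}\qquad\E\Big[\tilde\rho_j\prod_{k\ne j}\rho_k\Big].
\]
By H\"older's inequality, (\ref{eq:typ}) and (\ref{eq:mom}), these are $O(1)$ and $O(1/p)$. Summing over $j$ proves the bound. Contiguity follows from Cauchy--Schwarz and $\PP(\mathcal R)\to1$.
\end{proof}

The next lemma reduces Theorems \ref{thm:1} and \ref{thm:2} to proportional alternatives.

\begin{lem}\label{lem:red}
Under (i)--(iii), the law of $P$ is within $o(1)$ in total variation of its law under $\Sigma_1=e^{t/n}\Sigma_2$.
\end{lem}

\begin{proof}
By invariance we may take $Z=(TX_1,X_2)$, with $T=\Sigma_2^{-1/2}\Sigma_1^{1/2}$. Express $T$ in the eigenbasis of $\Sigma_2$ on the left and that of $\Sigma_1$ on the right. Since $|r-1|\le|r-1/r|$ for $r>0$,
\[
\|T-I\|_F\le\|T-T^{-\top}\|_F=\|(TT^\top-I)T^{-\top}\|_F=O(n^{-1/2}).
\]
So $T=e^{t/(2n)}e^H$, with $\tr H=0$ and $\|H\|_F=O(n^{-1/2})$. Rescaling the first sample acts on $P$ by a bijection. It therefore suffices to compare $T=e^H$ with $T=I$.

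The likelihood ratio of one column is $L_H(\x)=F(e^{-H}\x)/F(\x)$. For a matrix $A$, let $s_A=-\nabla\log F\cdot A\x$. Its mean is $\tr A$, and $s_A-\tr A$ has subexponential norm at most $C\|A\|_F$ by Lemma \ref{lem:known}(a). With $A=I-e^{-H}$, Taylor's formula gives $|\log L_H-s_A|\le|A\x|^2$. The right side has subexponential norm $O(1/n)$, and $A-H$ has trace and Frobenius norm $O(1/n)$. Thus $\|L_H-1-s_H\|_{L^2(F)}=O(1/n)$.

Let $\Pi$ be a uniform signed permutation matrix and $H'=\Pi H\Pi^\top$. The law of $P$ is the same for $H'$ as for $H$. Hence its $\chi^2$ divergence from the null law is at most that of the mixture over $\Pi$, which is
\[
\E_\Pi\big(\E L_HL_{H'}\big)^{n_1}-1=\E_\Pi\big(1+\E s_Hs_{H'}+O(n^{-3/2})\big)^{n_1}-1 .
\]
Here $\E s_Hs_{H'}=\langle\tilde H,H'\rangle$ for a fixed matrix with $\|\tilde H\|_F\le C\|H\|_F$. Averaging over signs and permutations, and using $\tr H=0$, gives $\E_\Pi\langle\tilde H,H'\rangle^2\le C\|H\|_F^4/p$. So $n\langle\tilde H,H'\rangle$ is bounded and tends to zero in probability, and the divergence tends to zero.
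\end{proof}

In the two remaining proofs, put $e_j=1_{\{j\le n_1\}}-c_1$ and $\Psi(\x)=\sum_i\psi(x_i)$. Integration by parts gives $\E\psi=0$ and $\E[\psi\,x^2]=2$. Hence
\[
\psi^\perp(x)=\psi(x)-\beta(x^2-1),\qquad\beta=2/(2+\Delta),
\]
is orthogonal to $1$ and $x^2$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
We compute $P$ from $W=OX$, whose law is $\PP$. Theorem \ref{thm:3} gives, for any random variable $Y$,
\begin{equation}\label{eq:transfer}
\E_\PP[|Y|1_{\mathcal R}]=O(\|Y\|_{L^2(\QQ)}).
\end{equation}
For an exchangeable vector $\xi\in\mathbb R^n$ we also have
\begin{equation}\label{eq:exch}
\Big\|\sum_je_j\xi_j\Big\|_{L^m}\le2\big\||\xi|\big\|_{L^m},\qquad1\le m\le4 .
\end{equation}
Indeed, given the unordered values, the sum is the centered total of $n_1$ draws without replacement. By the comparison of \citet{Hoe} with draws with replacement, its fourth moment is at most $4|\xi|^4$. The proof has three parts.

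\medskip\noindent\emph{The elliptical part.} Here we work under $\QQ$. Let $\delta_j=|\w_j|^2-p$, and let $\bar\Psi_j$ be the conditional mean of $\Psi(\x)$ given $|\x|=|\w_j|$. Differentiating the rotation average that defines $\bar F$ gives
\[
\nabla\log\bar F(\w_j)=-(1+v_j)\w_j,\qquad v_j=(\bar\Psi_j-\delta_j)/|\w_j|^2\in[-\varepsilon,\varepsilon].
\]
From $pv_j=\bar\Psi_j-\delta_j-v_j\delta_j$ we get $\E v_j^2=O(1/p)$, and then $\E v_j=O(1/p)$. The $v_j$ are independent, so $\|\E vv^\top\|=O(1/p)$.

By orthogonality, $|\E\psi^\perp e^{{\rm i}\tau x^2}|\le C\tau^2$. Fourier inversion and (\ref{eq:cf}) give
\[
g(s)\Big|\E\Big[\sum_i\psi^\perp(x_i)\Bigm||\x|^2=s\Big]\Big|\le Cp\int\tau^2|\chi(\tau)|^{p-1}d\tau\le Cp^{-1/2}.
\]
Integrating over $|s-p|\le p^{0.6}$ shows that $\bar\Psi_j-\beta\delta_j$ is $O(p^{0.1})$ in $L^1$. It is $O(\sqrt p)$ in $L^4$, so by interpolation
\begin{equation}\label{eq:lin}
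\|\bar\Psi_j-\beta\delta_j\|_{L^2}=o(\sqrt p).
\end{equation}

Let $\hat W$ have the same column directions as $W$ and new independent $\chi_p$ lengths. Then $\hat W$ is standard Gaussian and independent of $v$. We have $W=\hat W\Omega$ with $\Omega$ diagonal, and $\|\Omega-I\|=O(p^{-0.4})$ on an overwhelming event. Let $\hat P$ be the projection formed from $\hat W$, and let the columns of $Q$ be an orthonormal basis of its range. On that event,
\[
\|P-\hat P\|_F=\sqrt2\,\big\|(I-\hat P)(\Omega-I)Q(Q^\top\Omega^2Q)^{-1/2}\big\|_F\le C\|\Omega-I\|_F .
\]
Hence $\|P-\hat P\|_F$ is $O(p^{0.1})$ on the event, and is $O(1)$ in $L^4$.

The projection $\hat P$ is uniformly distributed. Thus $\|\hat P_{jj}-y\|_{L^4}=O(n^{-1/2})$ and $n^{-1}\sum_{j\le n_1<k}\hat P_{jk}^2=c_1c_2y(1-y)+o_P(1)$. Using (\ref{eq:exch}) for $\sigma_n\K=\sum_je_j(P_{jj}-y)$, we obtain
\begin{equation}\label{eq:P}
P_{jj}=y+o_P(1),\quad\E_\QQ\K^4=O(1),\quad\frac1n\tr\,\mathbf B(I-\mathbf B)=c_1c_2y(1-y)+o_P(1).
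\end{equation}

Finally, let $N_{jk}=(\w_j\cdot\w_k)P_{jk}$ for $j\ne k$ and $N_{jj}=0$. Define $\hat N$ in the same way from $\hat W$. On an overwhelming event, all inner products of distinct columns are $O(p^{0.6})$. Since $\|P\|_F=\sqrt p$, we then have $\|\hat N\|_F=O(p^{1.1})$ and $\|N-\hat N\|_F=O(p^{0.7})$. By independence of $\hat N$ and $v$,
\begin{equation}\label{eq:N}
\E|Nv|^2\le2\|\E vv^\top\|\,\E\|\hat N\|_F^2+O(p^{1.4})\E|v|^2+o(1)=o(n^2).
\end{equation}

\medskip\noindent\emph{The score part.} Let $\Gamma={\rm diag}(e_j)$. The map $W\mapsto We^{t\Gamma/(2n)}$ induces a smooth flow $\mathcal S_t$ on projections of rank $p$, and $\mathcal S_tP$ has the law of $P$ under $\Sigma_1=e^{t/n}\Sigma_2$. Let $\mathcal D$ denote differentiation along this flow. Consider the vector field
\[
b(W)=\frac1{2n}W\Gamma(I-\lambda P),\qquad\lambda=\frac\beta{1-y+y\beta}=\frac2{2+\Delta(1-y)} .
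\]
The term $W\Gamma P$ is a left multiple of $W$, so it does not move the row space. Hence $b$ also induces $\mathcal D$.

We have ${\rm div}(W\Gamma)=p\,\tr\,\Gamma=0$. With $W^+=W^\top(WW^\top)^{-1}$, the differential $dP$ is $W^+dW(I-P)$ plus its transpose. It follows that
\[
{\rm div}(W\Gamma P)=p\,\tr(\Gamma P)+(n-p)\tr(\Gamma P)=n\sigma_n\K .
\]
The density of $W$ is $L\prod_j\bar F(\w_j)$. Integration by parts gives, for smooth $\phi$,
\begin{equation}\label{eq:ibp}
\E_\PP[\mathcal D\phi(P)]=\E_\PP[\mathcal U\,\phi(P)],\qquad\mathcal U=-{\rm div}\,b-b\cdot\nabla\log\Big\{L\prod_j\bar F(\w_j)\Big\}.
\end{equation}
Rank deficient matrices give no boundary term, because they have codimension at least two and $b$ is locally bounded.

Use $WP=W$, $\sum_je_j=0$ and $\lambda\sigma_n/2=\sqrt J$ to expand $\mathcal U$. The result is
\[
\mathcal U=\sqrt J\,\K+\frac1{2n}\sum_je_j(\xi_j-\xi_j'),
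\]
where
\begin{align*}
\xi_j&=\bar\Psi_j-\lambda\delta_j-\lambda P_{jj}(\bar\Psi_j-\delta_j)-\lambda(Nv)_j,\\
\xi_j'&=\big\{W^\top(\nabla\log L)(I-\lambda P)\big\}_{jj}.
\end{align*}
Our choice of $\lambda$ makes $\beta-\lambda-\lambda y(\beta-1)=0$. So (\ref{eq:lin})--(\ref{eq:N}), together with $0\le P_{jj}\le1$ and $\|\bar\Psi_j-\delta_j\|_{L^4}=O(\sqrt p)$, give $\E_\QQ|\xi|^2=o(n^2)$. The gradient bound in Theorem \ref{thm:3} gives
\[
\E_\PP[|\xi'|1_{\mathcal R}]=O(\sqrt p)\,\E_\QQ[\|\nabla L\|_F1_{\mathcal R}]=O(\sqrt p).
\]
Both $\xi$ and $\xi'1_{\mathcal R}$ are exchangeable under both laws. The event $\mathcal R^c$ is negligible, since $|\mathcal U|+|\K|=O(n+\|W\|_F^2)$. By (\ref{eq:transfer}), (\ref{eq:exch}) and (\ref{eq:P}), we conclude that
\begin{equation}\label{eq:score}
\E_\PP|\mathcal U-\sqrt J\,\K|\to0,\qquad\E_\PP\K^2=O(1).
\end{equation}

\medskip\noindent\emph{The likelihood part.} We now work under $\PP$. Along the flow, each eigenvalue $r$ of $\mathbf B$ has velocity $r(1-r)/n$. Thus $\mathcal D\K=\tr\,\mathbf B(I-\mathbf B)/(n\sigma_n)$ is bounded and $\mathcal D^2\K=O(1/n)$. By (\ref{eq:P}) and contiguity, $\mathcal D\K=\sqrt J+o_P(1)$. So, uniformly for bounded $s$,
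\begin{equation}\label{eq:shift}
\K\circ\mathcal S_{-s}=\K-s\sqrt J+o_P(1).
\end{equation}
Apply (\ref{eq:ibp}) and (\ref{eq:score}) to $\phi_0(\K)$, where $\phi_0$ is smooth and $\phi_0,\phi_0'$ are bounded. This gives $\E[\phi_0'(\K)-\K\phi_0(\K)]\to0$. By Stein's characterization and uniform integrability, $\K$ is asymptotically $N(0,1)$.

Let $k_M$ be $\sqrt J$ times a smooth truncation of $\K$ that equals $\K$ when $|\K|\le M$ and has modulus at most $\min(|\K|,M+1)$. Define
\[
\Lambda_s^M=\exp\int_0^sk_M\circ\mathcal S_{-r}\,dr,\qquad\mbox{so that}\quad\partial_s\Lambda_s^M=k_M\Lambda_s^M-\mathcal D\Lambda_s^M .
\]
For smooth $\phi$ with $|\phi|\le1$, (\ref{eq:ibp}) gives
\[
\frac d{ds}\E\big[\Lambda_s^M\,\phi\circ\mathcal S_{t-s}\big]=\E\big[(k_M-\mathcal U)\Lambda_s^M\,\phi\circ\mathcal S_{t-s}\big].
\]
Integrate from $s=0$ to $s=t$, take the supremum over $\phi$, and use Lemma \ref{lem:red}. We get
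\[
\E|\Lambda-\Lambda_t^M|\le|t|e^{|t|\sqrt J(M+1)}\E|k_M-\mathcal U|+o(1).
\]
By (\ref{eq:score}) and asymptotic normality, the upper limit of the right side is $e^{O(M)-M^2/2}$. If $M\to\infty$ slowly with $n$, the left side therefore tends to zero, while (\ref{eq:shift}) gives $\log\Lambda_t^M=t\sqrt J\,\K-t^2J/2+o_P(1)$. This proves (\ref{eq:lan}). The statements on power follow from the Neyman--Pearson lemma and Le Cam's third lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The Gaussian logarithmic Sobolev inequality gives $2D\le\E u'(x)^2\le\varepsilon^2$. Hence $\kappa\ge1$ and $y\le D/C_0$ is small. The proof has three parts.

\medskip\noindent\emph{The information part.} Norms here are in $L^2(f)$. We have $\psi^\perp=(1-\beta)(x^2-1)-xu'(x)$. Restricting to $|x|\le r\le1/2$ shows that $|1-\beta|\le C(r^{-1/2}\|\psi^\perp\|+\varepsilon r^2)$. Therefore
\[
\sqrt{2D}\le\|u'\|\le\varepsilon r+r^{-1}\|xu'\|\le C\varepsilon r+Cr^{-3/2}\|\psi^\perp\| .
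\]
With $r=c/\kappa$ this gives $\|\psi^\perp\|^2\ge cD/\kappa^3$. Now $\|\psi\|^2=\|\psi^\perp\|^2+4/(2+\Delta)$ and $J\le c_1c_2y/(2+\Delta)$. It follows that
\begin{equation}\label{eq:gap}
J_f-J\ge c\,c_1c_2\,yD/\kappa^3 .
\end{equation}

\medskip\noindent\emph{The estimation part.} Discard at most two observations so that $n_1$ and $n_2$ are even. Form two folds, each containing half of each sample. For a fold with pooled sample covariance matrix $\hat\Sigma$, let $\hat A$ maximize
\[
\sum_{j\in{\rm fold}}U(A\z_j)\qquad\mbox{subject to}\quad A\hat\Sigma A^\top=I .
\]
To break ties, order the fold at random, express it in the basis of its first $p$ members, and use a fixed measurable selection. The vectors $\hat A\z_k$ are then invariant, and $\hat A$ does not use the sample labels.

Under $\mathcal H_0$, write $\hat A=\hat O\hat\Sigma^{-1/2}$ with $\hat O$ orthogonal. With probability tending to one,
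\begin{equation}\label{eq:emp}
\|\hat\Sigma-I\|\le C\sqrt y,\qquad\sup_{|o|\le2}\Big|\frac2n\sum_{j\in{\rm fold}}u(o^\top\x_j)-\E u(o^\top\x)\Big|\le C\varepsilon\sqrt y .
\end{equation}
The first bound is standard for subgaussian vectors. For the second, $u(o^\top\x)-u(o'^\top\x)$ has subexponential norm at most $C\varepsilon|o-o'|$. Bernstein's inequality, chained over $2^{-k}$-nets of size $e^{Cpk}$, bounds the supremum by $C\varepsilon\sum_{k\ge1}2^{-k}(\sqrt{ky}+ky)$.

Let $\hat o_i$ be the rows of $\hat O$. Each row of $\hat A$ is within $C\sqrt y$ of $\hat o_i$, and $o\mapsto\E u(o^\top\x)$ is $C\varepsilon$-Lipschitz on the ball. Comparing $\hat A$ with the competitor $\hat\Sigma^{-1/2}$ gives
\[
\sum_i\E_\x u(\hat o_i^\top\x)\ge pD-Cp\,\varepsilon\sqrt y .
\]
Since $\int e^u\varphi=1$, Gibbs' inequality bounds each summand by the divergence of $\hat o_i^\top\x$ from $N(0,1)$. Lemma \ref{lem:known}(b) then yields
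\[
\sum_i\big(1-\max_k\hat o_{ik}^2\big)\le\sum_i\Big(1-\sum_k\hat o_{ik}^4\Big)\le Cp\,\kappa\sqrt{y/D}.
\]
Entries of $\hat O$ whose squares exceed $1/2$ lie in distinct rows and columns. Complete their positions and signs to a signed permutation $\Pi$. Then $\|\hat O-\Pi\|_F^2$ is at most eight times the left side. Hence $A=\Pi^\top\hat A$ satisfies
\[
\|A\|\le2,\qquad\|A^\top A-I\|_F^2\le Cpy,\qquad\|A-I\|_F^2\le Cp\,\kappa\sqrt{y/D}.
\]

Let $\vartheta(x)=xu'(x)$, so that $\Psi(\x)=|\x|^2-p-\sum_i\vartheta(x_i)$ and $\Psi(\hat A\x)=\Psi(A\x)$. With $\vartheta'$ applied entrywise, the gradient of $\Psi(A\x)-\Psi(\x)$ is
\[
2(A^\top A-I)\x-A^\top\{\vartheta'(A\x)-\vartheta'(\x)\}-(A-I)^\top\vartheta'(\x).
\]
The function $\vartheta'$ is odd, and $|\vartheta'(x')-\vartheta'(x)|\le\kappa\sqrt D(2+|x|)|x'-x|$ by (\ref{eq:reg}). So, on the event (\ref{eq:emp}), the Poincar\'e inequality for a new observation $\x$ gives
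\begin{equation}\label{eq:err}
\Var_\x\{\Psi(\hat A\x)-\Psi(\x)\}\le Cpy+C\kappa^2D\|A-I\|_F^2\le Cp\,\kappa^3\sqrt{yD}.
\end{equation}

\medskip\noindent\emph{The power part.} Let $\hat A_j$ be the estimate from the fold that does not contain $j$, and put
\[
\hat S=\frac1{2n}\sum_je_j\Psi(\hat A_j\z_j),\qquad S=\frac1{2n}\sum_je_j\Psi(\x_j).
\]
Let $\Var_*$ and $\Cov_*$ refer to random permutations of the labels within folds. Our test rejects when $\hat S>z_\alpha(\Var_*\hat S)^{1/2}$. It is invariant.

Work under $\mathcal H_0$. Given one fold that satisfies (\ref{eq:emp}), the pairs of scores in the other fold are independent and identically distributed. Their fourth central moments are $O(p^2)$, by the Poincar\'e inequality. So the largest centered score is $o_P(n)$ and $\Var_*S=J_f+o_P(1)$. Moreover, (\ref{eq:err}) and (\ref{eq:gap}) give
\[
\Var_*(\hat S-S)\le Cc_1c_2\,y\,\kappa^3\sqrt{yD}+o_P(1)\le\eta(J_f-J)+o_P(1),
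\]
because $D/y\ge C_0\kappa^{12}\eta^{-2}$. In particular $\Var_*\hat S$ stays away from zero. Put $\hat m=\Cov_*(\hat S,S)/(\Var_*\hat S)^{1/2}$. It is positive with probability tending to one, and
\[
\hat m^2=\Var_*S-\min_b\Var_*(S-b\hat S)\ge J_f-\eta(J_f-J)-o_P(1).
\]
By the central limit theorem for sampling without replacement \citep{Haj}, $(\hat S,S)$ is asymptotically normal given the unordered folds and the estimates, with mean zero and covariance $\Cov_*$. So the test has asymptotic level $\alpha$.

By Lemma \ref{lem:red} and invariance, we may take the alternative $\z_j=e^{te_j/(2n)}\x_j$. This rescales $np$ independent variables with finite Fisher information, so its log likelihood ratio is $tS-t^2J_f/2+o_P(1)$. Le Cam's third lemma, applied conditionally, gives the power $\E\,\Phi(t\hat m-z_\alpha)+o(1)$. This proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Artstein et al.(2004)]{ABBN} Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). On the rate of convergence in the entropic central limit theorem. \emph{Probab. Theory Related Fields} 129, 381--390.

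\bibitem[Auddy and Yuan(2025)]{AY} Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. \emph{Ann. Statist.} 53.

\bibitem[Bai et al.(2015)]{Bai} Bai, Z., Hu, J., Pan, G. and Zhou, W. (2015). Convergence of the empirical spectral distribution function of Beta matrices. \emph{Bernoulli} 21, 1538--1574.

\bibitem[Bakry et al.(2014)]{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Barbier et al.(2025)]{BCKO} Barbier, J., Camilli, F., Ko, J. and Okajima, K. (2025). Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. \emph{Phys. Rev. X} 15.

\bibitem[Bobkov et al.(2017)]{BCG} Bobkov, S., Chistyakov, G. and G\"otze, F. (2017). Second-order concentration on the sphere. \emph{Commun. Contemp. Math.} 19.

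\bibitem[Bobkov and G\"otze(1999)]{BG99} Bobkov, S. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1--28.

\bibitem[Bubeck and Ganguly(2018)]{BG18} Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.} 2018, 588--606.

\bibitem[Giri(1968)]{Giri} Giri, N. (1968). On tests of the equality of two covariance matrices. \emph{Ann. Math. Statist.} 39, 275--277.

\bibitem[H\'ajek(1960)]{Haj} H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

\bibitem[Hallin and Paindaveine(2008)]{HP} Hallin, M. and Paindaveine, D. (2008). Optimal rank-based tests for homogeneity of scatter. \emph{Ann. Statist.} 36, 1261--1298.

\bibitem[Hoeffding(1963)]{Hoe} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

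\bibitem[Johnstone and Onatski(2020)]{JO} Johnstone, I. and Onatski, A. (2020). Testing in high-dimensional spiked models. \emph{Ann. Statist.} 48, 1231--1254.

\bibitem[Koo et al.(2019)]{Koo} Koo, T., Cho, S. and Lim, J. (2019). An invariant test for equality of two large scale covariance matrices. arXiv:1911.06006.

\bibitem[Perry et al.(2018)]{PWBM} Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.

\bibitem[Semerjian(2024)]{Sem} Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. \emph{J. Stat. Phys.} 191.

\bibitem[Zhang et al.(2019)]{Zhang19} Zhang, Q., Hu, J. and Bai, Z. (2019). Invariant test based on the modified correction to LRT for the equality of two high-dimensional covariance matrices. \emph{Electron. J. Stat.} 13, 850--881.

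\bibitem[Zhang et al.(2020)]{Zhang20} Zhang, Q., Hu, J. and Bai, Z. (2020). Modified Pillai's trace statistics for two high-dimensional sample covariance matrices. arXiv:2001.00397.

\bibitem[Zheng(2012)]{Zheng} Zheng, S. (2012). Central limit theorems for linear spectral statistics of large dimensional $F$-matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48, 444--476.

\end{thebibliography}

\end{document}
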